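# Online DORO: The Exact Price of Trimming Outliers in a Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

The DORO risk of Zhai et al. (2021) scores a model by its distributionally robust risk after the worst $\epsilon$ fraction of its losses has been discarded. We study it for a learner that must serve each instance before seeing it. What fraction $\epsilon'$ of its own losses must such a learner discard to come within a constant factor of the best fixed model's $\epsilon$-DORO risk? For arbitrary streams we find the exact threshold. It is the solution of
$$\epsilon'+(1-\epsilon')\ln(1-\epsilon')=\epsilon,$$
which is about $\sqrt{2\epsilon}$, and it is the same for CVaR, $\chi^2$-DRO and the rest of the Cressie-Read family. Above the threshold a simple algorithm has a constant competitive ratio, and below it no learner has a finite one. We also show that the threshold is $\epsilon$ for i.i.d. streams, and $(1+o(1))\,\epsilon\ln(1/\epsilon)$ when the inliers are i.i.d. and an adversary decides when the outliers arrive.

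## 1 Introduction

Distributionally robust optimization (DRO) protects small subpopulations by emphasizing large losses (Hashimoto et al., 2018; Duchi & Namkoong, 2018). This also makes it vulnerable to outliers. Zhai et al. (2021) addressed the problem with the DORO risk, which removes the largest $\epsilon$ fraction of the losses before applying DRO.

In their closing discussion, Zhai et al. name an advantage of DORO over cleaning the data in advance: it can still be used when instances arrive one at a time. Their guarantees, however, concern one final model. In a stream, each instance is served by the model deployed at that moment, so the losses people experience are those of the learner itself. We ask whether these losses can have a small DORO risk.

The difficulty is that each fixed model has its own allowance of $\epsilon T$ discarded rounds out of $T$, while a learner that moves between models pays for all of their failures from a single allowance. We therefore let the learner trim at a level $\epsilon'$ and look for the smallest level that works. Define
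$$h(\phi)=\phi+(1-\phi)\ln(1-\phi)=\sum_{n\ge2}\frac{\phi^n}{n(n-1)},\qquad \epsilon^\star=h^{-1}(\epsilon).\tag{1}$$
The series gives $\sqrt\epsilon\le\epsilon^\star\le\sqrt{2\epsilon}$, and $\epsilon^\star\sim\sqrt{2\epsilon}$ as $\epsilon\to0$. Table 1 lists our answers. For example, competing with a model that discards 1% of an arbitrary stream can require discarding 13.8% of it.

**Table 1.** The trimming level needed to compete with the best $\epsilon$-DORO risk.

| Stream | Threshold |
|---|---|
| I.i.d., including Huber contamination | $\epsilon$ |
| I.i.d. inliers, adversarially inserted outliers | $(1+o(1))\,\epsilon\ln(1/\epsilon)$ |
| Arbitrary | exactly $\epsilon^\star$ |

**Contributions**

- Section 3 shows that about $1/\sqrt\epsilon$ models already force a trimming level of order $\sqrt\epsilon$.
- Section 4 gives an algorithm that is competitive at every level above $\epsilon^\star$, with no bound or moment condition on individual losses.
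- Section 5 shows that $\epsilon^\star$ is optimal and establishes the other two rows of Table 1.

**Related Work**

Later work on outlier-robust DRO, such as Nietert et al. (2023) and Li et al. (2025), treats the batch setting. Online, Even-Dar et al. (2006) and Mannor et al. (2009) showed that risk-sensitive and constrained objectives can rule out no-regret learning, and Chen et al. (2026) study the control of CVaR on adversarial streams. Van Erven et al. (2021) allow unbounded outliers in online convex optimization. Their bound scales with the largest inlier gradient. In our setting that quantity is governed by the worst model, and it can be arbitrarily larger than the best DORO risk.

The closest work is Srinivas (2025), on online conformal prediction. There a doubling search multiplies the error rate by the logarithm of the range of scales, and this factor is essentially necessary. That paper also finds an overhead logarithmic in the inverse error rate on exchangeable data, which is the antecedent of our second row. A doubling search gives the same dependence on the range here. We remove it by using a feature of DORO: rounds spent on an overly cautious model can be trimmed too.

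Our proofs use exponential weights (Freund & Schapire, 1997) in the manner of Blackwell (1956), and a search tree in the manner of Littlestone (1988). Square-root trade-offs between two kinds of mistakes appear in apple tasting (Helmbold et al., 2000). The logarithmic sampling density and the equalizing hard distribution used below are familiar from robust pricing (Bergemann & Schlag, 2008; Carrasco et al., 2018).

## 2 Background

### 2.1 The DORO Risk of a Sequence

Fix a Cressie-Read parameter $\beta\in(1,\infty)$ and a radius $\rho>0$. Put $p=\beta/(\beta-1)$ and $c=(1+\beta(\beta-1)\rho)^{1/\beta}$. The case $\beta=2$ is $\chi^2$-DRO. We also allow $p=1$ and $c=1/\alpha$ with $\alpha\in(0,1]$, which is $\mathrm{CVaR}_\alpha$.

For losses $x\in[0,\infty)^T$ and a distribution $Q$ on the rounds, the DRO risk in its dual form (Duchi & Namkoong, 2018) is
$$\mathcal R(x;Q)=\inf_{\eta\in\mathbb R}\big\{c\,\mathbb E_Q[(x-\eta)_+^p]^{1/p}+\eta\big\}.\tag{2}$$
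Let $U$ be uniform on the rounds. The DORO risk is
$$\mathcal R_\epsilon(x)=\inf\big\{\mathcal R(x;Q):\ U=(1-\epsilon)Q+\epsilon\tilde Q\text{ for some distribution }\tilde Q\big\}.\tag{3}$$

Our bounds involve a constant $\omega\ge1$, equal to $1$ for CVaR and to $c/(c^\beta-1)^{1/\beta}$ otherwise. For $\chi^2$-DRO with $\rho\ge1/2$ it is at most $\sqrt2$.

### 2.2 Online Learning

There are $N$ models, and model $i$ has loss $\ell(i;z)\ge0$ on instance $z$. In round $t=1,\dots,T$ the learner picks a model $\theta_t$, possibly at random. It then observes the losses of all models on $z_t$ and suffers $y_t=\ell(\theta_t;z_t)$. Instances may have any loss vector. They may depend on the past, but not on the learner's random choices in the current round.

Fix $\epsilon\in(0,1/2)$. The benchmark is
$$\mathrm{OPT}=\min_i\mathcal R_\epsilon\big(\ell(i;z_1),\dots,\ell(i;z_T)\big).$$

**Classes of Streams**

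An *i.i.d. stream* is drawn from an unknown distribution, which may be a Huber mixture. In a *stream with inserted outliers*, an adversary who knows the past either supplies $z_t$, which it may do at most $\epsilon T$ times, or lets $z_t$ be a fresh draw from an unknown distribution $P$. An *arbitrary stream* is unrestricted. This last class covers, for example, subpopulations that arrive one after another.

**The Threshold**

Fix $N$ and a class of streams. A level $\epsilon'\in[0,1)$ is *sufficient* if there is a finite $C$ such that, for every $V\ge1$, some learner given $V$ and $T$ satisfies
$$\Pr\big[\mathrm{OPT}\le V\ \text{ and }\ \mathcal R_{\epsilon'}(y)>C\max\{\mathrm{OPT},1\}\big]\to0\quad\text{as }T\to\infty,$$
uniformly over the class. The floor $1$ is a choice of unit, and $V$ is the range of scales that OPT may occupy. The ratio $C$ may not depend on $V$.

The *threshold for $N$ models* is the infimum of the sufficient levels, or $1$ if there are none. The *threshold* is its supremum over $N$.

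## 3 An Online Learner Must Trim More

All of our hard instances are *ladders*. Fix a large $A>1$. In each round, model $i$ either has its normal loss $A^i$ or *breaks down* and has loss $A^{N+1}$.

Divide the stream into $K$ equal phases. In each round of phase $j$, models $1,\dots,j$ break down with probability just under $K\epsilon$, and higher models do not. If breakdowns stop after phase $j$, then model $j$ can trim all of its own, and the learner must trim every round it spent on a higher model.

The learner cannot rule this out. So it has to use a model $i\le j$ in all but $\epsilon'T$ rounds of phase $j$, and it collects breakdowns while doing so. Summing over the phases suggests $\epsilon'\gtrsim K\epsilon(1-K\epsilon')$. This gives the right order for every $N$ (see Appendix A.6).

**Proposition 1.** *On arbitrary streams, the threshold for $N$ models is at least $\frac14\min\{N\epsilon,\sqrt\epsilon\}$ and at most $N\epsilon$.*

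Once the phases are shorter than $\epsilon'T$, the argument fails, because the learner can afford to spend a whole phase on a higher model. Our algorithm exploits this freedom.

## 4 Online DORO

**A Bounded Surrogate**

Fix a slack $\kappa>0$ and write $a=\epsilon+\kappa$. For a guess $v>0$ of the risk, define
$$\psi_v(x)=\min\Big\{1,\ \kappa\Big(\frac{c\,(x-v)_+}{v}\Big)^p\Big\}.\tag{4}$$
This function is nonincreasing in $v$. It turns a bound on the DORO risk into a bound on an ordinary sum (see Appendix A.2).

**Proposition 2.** *If $\omega\mathcal R_\epsilon(x)<v$, then $\sum_t\psi_v(x_t)\le aT$.*

**Advisors**

Let $S=\lfloor\log_2V\rfloor+1$. For $j=1,\dots,S$ put $v_j=\omega2^j$ and $\psi_j=\psi_{v_j}$. Given $\delta\in(0,1)$, let
$$\zeta=\sqrt{\ln(8NS/\delta)/T},\qquad \bar a=a+4\zeta,\qquad L_{ij}(t)=\sum_{s\le t}\psi_j(\ell(i;z_s)).$$

In round $t$, advisor $j$ proposes a model $\theta_{t,j}$ drawn from $q_{t,j}(i)\propto e^{-\zeta L_{ij}(t-1)}$. The advisor is *active* if $\min_iL_{ij}(t-1)\le aT$. It *fails* if it is inactive or if $\psi_j(\ell(\theta_{t,j};z_t))=1$. Let $b_{t,j}\in\{0,1\}$ indicate failure.

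**Choosing an Advisor**

The learner follows one advisor $J_t$ in each round. If $k$ turns out to be the correct scale, the rounds to be trimmed are those with $m_{t,k}=1$, where
$$m_{t,k}=\mathbf 1\{J_t>k\ \text{ or }\ b_{t,J_t}=1\}.$$
A low advisor may fail, which counts against every $k$. A high advisor counts against every $k$ below it. Algorithm 1 balances these costs by keeping weights on the scales and sampling a low quantile of them.

> **Algorithm 1: Online DORO**
>
> **Input:** $\epsilon$, $V$, $T$, $\delta$, and a target level $\phi\in(\epsilon^\star,1)$.
>
> Set $\kappa=h(\phi)-\epsilon$, $\ \lambda=1/\ln\frac1{1-\phi}$, and $w=(1/S,\dots,1/S)$.
>
> **For** $t=1,\dots,T$:
> 1. Draw the proposals $\theta_{t,1},\dots,\theta_{t,S}$.
> 2. Independently draw $u$ with density $\lambda/(1-u)$ on $[0,\phi]$.
> 3. Let $J_t$ be the index $j$ with $\sum_{k<j}w_k\le u<\sum_{k\le j}w_k$.
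> 4. Play $\theta_t=\theta_{t,J_t}$, observe the losses, and update every $L_{ij}$.
> 5. Multiply each $w_k$ by $\exp\big(\frac{\zeta}{1+\lambda}(m_{t,k}-\lambda b_{t,k})\big)$, and normalize $w$.

Each round takes $O(NS)$ operations.

## 5 Theoretical Analysis

The proofs are in Appendix A. There are two conclusions:

1. On arbitrary streams the threshold is exactly $\epsilon^\star$ (Theorems 5 and 6).
2. With i.i.d. inliers the threshold is smaller, but adversarial timing of the outliers still costs a factor of $\ln(1/\epsilon)$ (Theorem 7).

When $\mathrm{OPT}\le V$, let $j^*\le S$ be the least $j\ge1$ with $2^j>\mathrm{OPT}$, and let $B=\{t:m_{t,j^*}=1\}$. The first lemma reduces the problem to bounding $|B|$. It holds for any $\kappa>0$ and any rule for choosing $J_t$.

**Lemma 3.** *With probability at least $1-\delta/8$, the following holds whenever $\mathrm{OPT}\le V$. Advisor $j^*$ is always active and fails at most $\bar aT$ times. Moreover, if $|B|\le\epsilon'T$ with $\epsilon'<1$, then*
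$$\mathcal R_{\epsilon'}(y)\le2\omega\bigg(1+\Big(\frac{2\bar a}{\kappa(1-\epsilon')}\Big)^{1/p}\bigg)\max\{\mathrm{OPT},1\}.\tag{5}$$

The second lemma is where the function $h$ enters.

**Lemma 4.** *With probability at least $1-\delta/8$, Algorithm 1 satisfies, for all $k$,*
$$\frac1T\sum_tm_{t,k}\le\phi+\lambda\Big(\frac1T\sum_tb_{t,k}-h(\phi)\Big)+\frac{4\zeta}{\phi}.$$

Together they give the main guarantee.

**Theorem 5.** *Let $\phi+8\zeta/\phi\le\epsilon'<1$. On an arbitrary stream, with probability at least $1-\delta$, Algorithm 1 satisfies (5) whenever $\mathrm{OPT}\le V$. In particular, every level $\epsilon'\in(\epsilon^\star,1)$ is sufficient, with a ratio independent of $N$, $V$ and $T$.*

The constant $\epsilon^\star$ cannot be lowered.

**Theorem 6.** *Let $\epsilon'<\epsilon^\star$ and $\delta\in(0,1)$. There is an $N=N(\epsilon,\epsilon',\delta)$ such that for every $C$ there is a $V$ with the following property. For every $T\ge N$ and every learner, some fixed stream has $1\le\mathrm{OPT}\le V$ and*
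$$\Pr\big[\mathcal R_{\epsilon'}(y)>C\cdot\mathrm{OPT}\big]\ge1-\delta.$$

We add three remarks. First, the constants are moderate. Taking $\kappa=\epsilon$ gives $\phi\le2\sqrt\epsilon$, and for small $\epsilon$ and large $T$ the ratio for CVaR is then about $10$, whatever $\alpha$ is. The required horizon depends on $N$ and $V$ only through $\log N+\log\log V$.

Second, the hard streams are simple. They are drawn without reference to the learner, and they are i.i.d. within each of a number of blocks that does not grow with $T$.

Third, convexity does not help. Suppose a learner may play a mixture of models and suffer the averaged loss. Playing the heaviest model of the mixture increases each loss by a factor of at most $N$. Since $N$ does not depend on $C$, Theorem 6 also holds for linear losses on a simplex.

Our next result treats the two smaller classes of streams.

**Theorem 7.** *On i.i.d. streams the threshold is $\epsilon$. On streams with inserted outliers it lies between*
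$$\epsilon\Big(\ln\frac1\epsilon-2\ln\ln\frac1\epsilon-3\Big)\qquad\text{and}\qquad\epsilon\Big(\ln\frac1\epsilon+2\Big).$$

Finally, let $\mathrm{VaR}_\epsilon(x)$ be the least $s$ such that at most $\epsilon T$ entries of $x$ exceed $s$. This is the limit of CVaR-DORO as $\alpha\to0$. For this risk the ratio above the threshold can be taken arbitrarily close to $1$.

**Corollary 8.** *Fix $\gamma>0$. Run Algorithm 1 with $v_j=(1+\gamma)^j$, $\psi_j(x)=\mathbf 1\{x>v_j\}$ and $S=\lfloor\log_{1+\gamma}V\rfloor+1$, and let $\epsilon'$ be as in Theorem 5. Let $s^*$ be the smallest $\mathrm{VaR}_\epsilon$ of any model. With probability at least $1-\delta$, if $s^*\le V$ then $\mathrm{VaR}_{\epsilon'}(y)\le(1+\gamma)\max\{s^*,1\}$.*

## 6 Discussion

DORO can be used online with a guarantee on the losses actually incurred, and the trimming this needs depends on how the data are ordered. Under Huber contamination, any level above the batch level is enough. If the inlier distribution may also change, about $\sqrt{2\epsilon}$ of the stream must be given up. This matters for fairness, because a subpopulation smaller than the trimming level can be discarded entirely.

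These are worst-case statements, and the hard instances use a wide range of loss values. Always following the lowest active advisor gives $|B|\le S\bar aT$ by (6) below. So a level of order $\epsilon\log V$ also suffices, and this is the better bound when $\log V\ll1/\sqrt\epsilon$.

Several questions remain open. We have not optimized the ratio in (5), and our bound on it diverges as $\epsilon'$ decreases to $\epsilon^\star$. We do not know whether the threshold changes when no range $V$ is given. The algorithm also enumerates the models, so large parametric classes would need an efficient replacement for the advisors.

## Appendix A: Proofs

### A.1 Tools

We use two standard results.

**(F1)** Consider exponential weights with rate $\nu$ and a uniform start, on $n$ options with losses in $[0,1]$. On every prefix of the $T$ rounds, its cumulative weighted loss exceeds that of the best option by at most $\ln n/\nu+\nu T/8$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). For $\nu=\zeta$ and $n\le NS$, this is at most $\frac98\zeta T$.

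**(F2)** Let $X_t\in[0,l_t]$ be adapted to a filtration $(\mathcal F_t)$, with constants $l_t$. The probability that some partial sum of $X_t-\mathbb E[X_t\mid\mathcal F_{t-1}]$ exceeds $s>0$ is at most $\exp(-2s^2/\sum_tl_t^2)$, and likewise for the negated sums (the maximal Hoeffding–Azuma inequality; ibid., Lemma A.7). For $T$ variables in $[0,1]$ and $s=\zeta T$, this is at most $\delta/(8NS)$.

We also use $\zeta T\ge1$ and the following bounds.

**Lemma 9.** *Let $x\in[0,\infty)^T$, $e\in[0,1)$, $s\ge0$ and $\gamma>0$.*

*(a) If $E$ is a set of at most $eT$ rounds, then*
$$\mathcal R_e(x)\le s+\Big(\frac{1}{(1-e)T}\sum_{t\notin E}c^p(x_t-s)_+^p\Big)^{1/p}.$$
*In particular, $\mathcal R_e(x)\le s$ if at most $eT$ entries exceed $s$.*

*(b) If at least $(e+\gamma)T$ entries are at least $s$, then $\mathcal R_e(x)\ge\gamma s$.*

*Proof.* A distribution $Q$ is admissible in (3) exactly when $Q\le U/(1-e)$. For (a), take $Q$ uniform outside $E$ and $\eta=s$. For (b), every admissible $Q$ has
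$$Q(x\ge s)\ge1-\frac{1-e-\gamma}{1-e}\ge\gamma.$$
Also $\mathcal R(x;Q)\ge\mathbb E_Qx$, because $c\ge1$ and $p\ge1$. ∎

### A.2 Proof of Proposition 2

Choose an admissible $Q$ and an $\eta$ such that $F:=c\|(x-\eta)_+\|+\eta<v/\omega$, where the norm is that of $L_p(Q)$. We claim that $c\|(x-v)_+\|\le v$.

If $\eta\ge0$, then $\eta\le F\le v$. Hence $c\|(x-v)_+\|\le c\|(x-\eta)_+\|\le F\le v$.

Suppose $\eta=-s<0$. For CVaR, $F=c\|x\|+(c-1)s\ge c\|x\|$. For finite $\beta$, the inequality $(x+s)^p\ge x^p+s^p$ and Hölder's inequality give
$$F\ge c(\|x\|^p+s^p)^{1/p}-s\ge(c^\beta-1)^{1/\beta}\|x\|=c\|x\|/\omega.$$
In both cases $c\|x\|\le v$, which proves the claim.

The claim gives $\mathbb E_Q\psi_v(x)\le\kappa$. Since $\psi_v\le1$ and $U=(1-\epsilon)Q+\epsilon\tilde Q$, we get $\mathbb E_U\psi_v(x)\le\kappa+\epsilon$. ∎

### A.3 Proof of Lemma 3

The rounds in which advisor $j$ is active form a prefix $1,\dots,t_j$, and $\min_iL_{ij}(t_j)\le aT+1$. Given the past and $z_t$, the proposal $\theta_{t,j}$ has law $q_{t,j}$. By (F1), (F2) and a union bound, with probability at least $1-\delta/8$,
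$$\sum_{t\le t_j}\psi_j(\ell(\theta_{t,j};z_t))\le aT+1+\tfrac98\zeta T+\zeta T\le\bar aT\qquad\text{for all }j.\tag{6}$$

Assume (6) and $\mathrm{OPT}\le V$. Since $v_{j^*}>\omega\,\mathrm{OPT}$, Proposition 2 applied to the best model shows that $j^*$ is always active. Each of its failures contributes $1$ to (6), so there are at most $\bar aT$ of them.

Now let $t\notin B$ and $j=J_t$. Then $j\le j^*$, advisor $j$ is active, and $\psi_j(y_t)<1$. Therefore
$$c^p(y_t-v_{j^*})_+^p\le c^p(y_t-v_j)_+^p=v_j^p\,\psi_j(y_t)/\kappa.$$
Grouping the rounds by $J_t$ and applying (6),
$$\sum_{t\notin B}c^p(y_t-v_{j^*})_+^p\le\frac{\bar aT}{\kappa}\sum_{j\le j^*}v_j^p\le\frac{2\bar aT}{\kappa}\,v_{j^*}^p.$$
Lemma 9(a) with $s=v_{j^*}\le2\omega\max\{\mathrm{OPT},1\}$ gives (5). ∎

### A.4 Proofs of Lemma 4, Theorem 5 and Corollary 8

*Proof of Lemma 4.* Fix a round, and condition on the past, on $z_t$ and on the proposals. This fixes $w$ and the bits $b_k=b_{t,k}$, and leaves the law of $u$ unchanged. Let $J(u)$ be the selected index, and put $W=\sum_{k<J(u)}w_k\le u$. Then
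$$\sum_kw_km_{t,k}=W+(1-W)\,b_{J(u)}\le u+(1-u)\,b_{J(u)}.$$
The two terms on the right satisfy
$$\mathbb E u=\int_0^\phi\frac{\lambda u}{1-u}\,du=1-\lambda\phi,\qquad \mathbb E\big[(1-u)b_{J(u)}\big]=\lambda\int_0^\phi b_{J(u)}\,du\le\lambda\sum_kw_kb_k.$$
The last inequality holds because $\{u:J(u)=k\}$ has length at most $w_k$.

Write $w_t$ for the weights in round $t$, and put $g_{t,k}=m_{t,k}-\lambda b_{t,k}\in[-\lambda,1]$. Apply (F2) to $\sum_kw_{t,k}m_{t,k}\in[0,1]$. With probability at least $1-\delta/8$,
$$\sum_t\langle w_t,g_t\rangle\le(1-\lambda\phi)T+\zeta T.$$
Step 5 is exponential weights with rate $\zeta$ on the losses $(1-g_{t,k})/(1+\lambda)\in[0,1]$. So (F1) gives, for every $k$,
$$\frac1T\sum_tg_{t,k}\le1-\lambda\phi+\zeta+\tfrac98(1+\lambda)\zeta.$$
Since $h(\phi)=\phi-(1-\phi)/\lambda$, we have $1-\lambda\phi=\phi-\lambda h(\phi)$. Since $\lambda\le1/\phi$, the terms in $\zeta$ total at most $4\zeta/\phi$. ∎

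*Proof of Theorem 5.* Here $a=h(\phi)$. On the events of Lemmas 3 and 4, take $k=j^*$ to obtain
$$|B|/T\le\phi+4\lambda\zeta+4\zeta/\phi\le\epsilon'.$$
Lemma 3 now gives (5). For the last statement, fix $\phi\in(\epsilon^\star,\epsilon')$ and take $\delta=1/T$, so that $\zeta\to0$. ∎

*Proof of Corollary 8.* Let $j^*$ be the least $j\ge1$ with $v_j>s^*$. The best model has surrogate loss at most $\epsilon T\le aT$ at this scale, so $j^*$ is always active. The proofs of (6) and Lemma 4 use only that the surrogates lie in $[0,1]$. Hence $|B|\le\epsilon'T$ as before. For $t\notin B$ we have $y_t\le v_{J_t}\le v_{j^*}\le(1+\gamma)\max\{s^*,1\}$. ∎

### A.5 Proof of Theorem 6

**Parameters.** Choose $\phi\in(\epsilon',\epsilon^\star)$ and $\gamma>0$ such that
$$\epsilon'+2\gamma\le\phi,\qquad h(\phi)+2\gamma\le\epsilon.$$
Choose integers $K\ge1/\gamma$ and $D$ with $2e^{-\gamma^2D}\le\delta$. Put $N=K^D$, take $A>\max\{1,C/\gamma\}$, and set $V=A^{N+1}$. For $k=1,\dots,K$ let
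$$u_k=\frac{k-1}{K},\qquad r_k=\frac{(\phi-u_k)_+}{1-u_k}.$$
These numbers satisfy
$$(1-u_k)(1-r_k)\le1-\phi,\qquad \frac1K\sum_kr_k\le\frac1K+\int_0^\phi\frac{\phi-u}{1-u}\,du\le\gamma+h(\phi).\tag{7}$$
For the second statement, the integrand is decreasing and at most $1$, and the integral equals $h(\phi)$.

**The stream.** The models are the strings in $\{1,\dots,K\}^D$, placed on a ladder in lexicographic order. Draw a uniformly random string $\sigma$, and let $n(\sigma)$ be its position. Split the rounds into $D$ consecutive blocks whose lengths differ by at most one. Since $T\ge N\ge D$, each block is nonempty and has length at most $2T/D$.

In round $t$ of block $d$, draw an independent uniform $X_t\in[0,1]$. Model $s$ breaks down if
$$(s_1,\dots,s_{d-1})\ne(\sigma_1,\dots,\sigma_{d-1})\qquad\text{or}\qquad X_t<r_{s_d}.$$
All losses lie in $[1,V]$, so OPT does too.

**One block.** Let $\mathcal F_d$ be generated by $\sigma_1,\dots,\sigma_d$, together with the $X_t$ and the learner's random choices up to the end of block $d$. Call a round of block $d$ *lost* if the learner's model breaks down or has $d$-th digit larger than $\sigma_d$.

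A model that does not break down agrees with $\sigma$ in its first $d-1$ digits. So in every lost round the learner's loss is at least $A^{n(\sigma)+1}$.

Nothing observed up to the end of block $d$ depends on $\sigma_d$. Hence, given $\mathcal F_{d-1}$, the learner's choice in round $t$ of this block, the variable $X_t$ and the digit $\sigma_d$ are independent. If the chosen model has $d$-th digit $k$, the round is lost unless $X_t\ge r_k$ and $\sigma_d\ge k$. That event has probability $(1-r_k)(1-u_k)$.

By (7), given $\mathcal F_{d-1}$, each round of the block is therefore lost with probability at least $\phi$. Also by (7), model $\sigma$ breaks down in each round with conditional probability at most $h(\phi)+\gamma$.

**All blocks.** Consider the number of lost rounds in block $d$ and the number of breakdowns of $\sigma$ in block $d$, each divided by $T$. Both are $\mathcal F_d$-measurable and lie in $[0,l_d]$, where $l_dT$ is the block length and $\sum_dl_d^2\le2/D$. By (F2), with probability at least $1-2e^{-\gamma^2D}\ge1-\delta$:

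- at least $(\phi-\gamma)T\ge(\epsilon'+\gamma)T$ rounds are lost;
- model $\sigma$ breaks down at most $(h(\phi)+2\gamma)T\le\epsilon T$ times.

On this event Lemma 9 gives $\mathrm{OPT}\le A^{n(\sigma)}$ and
$$\mathcal R_{\epsilon'}(y)\ge\gamma A^{n(\sigma)+1}>C\cdot\mathrm{OPT}.$$
The stream is independent of the learner's randomness, so averaging yields a fixed stream with the stated property. ∎

### A.6 Proof of Proposition 1

The remaining lower bounds share one argument.

**Lemma 10.** *Let $K\le N$ and $0=\tau_0<\dots<\tau_K=1$, and call the rounds in $(\tau_{j-1}T,\tau_jT]$ phase $j$. Consider a base ladder stream with independent rounds, such that in each round of phase $j$ every model $i\le j$ breaks down with probability at least $r_j$. Suppose that for every $A$ and $j\le K$, a class contains a ladder stream $\Sigma_j$, independent of the learner, such that as $T\to\infty$:*

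- *its first $j$ phases are within total variation $o(1)$ of those of the base stream;*
- *with probability $1-o(1)$, model $j$ breaks down at most $\epsilon T$ times.*

*Then every level $\epsilon'$ sufficient for that class satisfies*
$$\epsilon'\ge\frac{\sum_jr_j(\tau_j-\tau_{j-1})}{1+\sum_jr_j}.$$

*Proof.* Let $C$ be the ratio in the definition of sufficiency. Fix $\gamma>0$, $A>\max\{1,C/\gamma\}$ and $V=A^{N+1}$, and take the corresponding learner. Let $Y_j$ count the rounds in the first $j$ phases with $y_t>A^j$.

On $\Sigma_j$ we have $\mathrm{OPT}\le A^j$ with probability $1-o(1)$. Sufficiency and Lemma 9(b) then give $Y_j<(\epsilon'+\gamma)T$ with probability $1-o(1)$. Since $Y_j$ depends only on the first $j$ phases, on the base stream
$$\mathbb EY_j\le(\epsilon'+\gamma)T+o(T).$$

Every round of phase $j$ spent on a model above $j$ is counted in $Y_j$. In every other round of that phase, the chosen model breaks down with conditional probability at least $r_j$. All breakdowns suffered by the learner are counted in $Y_K$. Hence
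$$(\epsilon'+\gamma)T+o(T)\ge\mathbb EY_K\ge\sum_jr_j(\tau_j-\tau_{j-1}-\epsilon'-\gamma)T-o(T).$$
Divide by $T$, let $T\to\infty$, and then let $\gamma\to0$. ∎

**Lower bound.** Let $K=\min\{N,\lfloor\epsilon^{-1/2}\rfloor\}$, $\tau_j=j/K$ and $r_j=r<K\epsilon$. In each round of phase $j$, models $1,\dots,j$ break down together with probability $r$, and no other model does. Let $\Sigma_j$ agree with this stream through phase $j$ and have no later breakdowns.

In $\Sigma_j$, model $j$ breaks down only in phase $j$. By the law of large numbers it does so at most $\epsilon T$ times with probability $1-o(1)$. Applying Lemma 10 and letting $r\to K\epsilon$,
$$\epsilon'\ge\frac{K\epsilon}{1+K^2\epsilon}\ge\frac{K\epsilon}2\ge\frac14\min\{N\epsilon,\sqrt\epsilon\}.$$

**Upper bound.** In round $t$, find the lowest active scale $j$ and play a model $i$ minimizing $L_{ij}(t-1)$. If no scale is active, play any model.

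If $\mathrm{OPT}\le V$, then $j\le j^*$ by Proposition 2, so $L_{ij^*}(t-1)\le L_{ij}(t-1)\le aT$. Thus the rounds in which a given model is played contribute at most $aT+1$ to $\sum_t\psi_{j^*}(y_t)$, and the whole sum is at most $N(aT+1)$.

Apply Lemma 9(a) with $E=\{t:\psi_{j^*}(y_t)=1\}$ and $s=v_{j^*}$. For $Na<\epsilon'<1$ and large $T$,
$$\mathcal R_{\epsilon'}(y)\le v_{j^*}\Big(1+\big(\kappa(1-\epsilon')\big)^{-1/p}\Big).$$
Since $\kappa>0$ is arbitrary, the threshold is at most $N\epsilon$. ∎

### A.7 Proof of Theorem 7

In both upper bounds we fix a small $\kappa>0$ and take $\delta=1/T$, so that $\zeta\to0$. We work on the event that (6) holds and $\mathrm{OPT}\le V$. By Lemma 3 it suffices to bound $|B|$. Whenever a rule below selects no index, it uses $J_t=S$.

**I.i.d. streams, upper bound.** Let $\mu_{ij}=\mathbb E\psi_j(\ell(i;z_1))$. By (F2), with probability $1-o(1)$,
$$|L_{ij}(t)-t\mu_{ij}|\le\zeta T\qquad\text{for all }i,j,t.$$
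Follow any advisor through round $t_0=\lceil\sqrt\zeta\,T\rceil$. Afterwards follow the least $J$ with $\min_iL_{iJ}(t_0)\le at_0+2\zeta T$.

By Proposition 2, some $i$ has $\mu_{ij^*}\le a+\zeta$. So $j^*$ passes this test and $J\le j^*$. By the choice of $J$, some $i$ has $\mu_{iJ}\le a+3\sqrt\zeta$, and for that model $L_{iJ}(t)\le at+4\sqrt\zeta\,T$ for all $t$. Hence $J$ is inactive in only $o(T)$ rounds.

With (6), this gives $|B|\le t_0+\bar aT+o(T)=(\epsilon+\kappa+o(1))T$. As $\kappa$ is arbitrary, the threshold is at most $\epsilon$.

**I.i.d. streams, lower bound.** Let $\epsilon'<r<\epsilon$. Give all models the same loss, equal to $A$ with probability $r$ and to $1$ otherwise. By Lemma 9, with probability $1-o(1)$ we have $\mathrm{OPT}\le1$ and $\mathcal R_{\epsilon'}(y)\ge(r-\epsilon')A/2$. Since $A$ is arbitrary, $\epsilon'$ is not sufficient.

**Inserted outliers, upper bound.** Let $J_t$ be the lowest active advisor. Then $J_t\le j^*$, so $B$ consists of the rounds with $\psi_{J_t}(y_t)=1$.

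Now put $\mu_{ij}=\mathbb E_P\psi_j(\ell(i;Z))$, and apply (F2) to the sequence of inliers. With probability $1-o(1)$, in every round $t$ preceded by $n$ inliers,
$$L_{ij}(t-1)\ge n\mu_{ij}-\zeta T\qquad\text{for all }i,j.$$

The distribution $q_{t,j}$ minimizes $\sum_iq(i)L_{ij}(t-1)-H(q)/\zeta$ over distributions $q$, where $H\le\ln N$ is the entropy. For an active $j$ this gives
$$\sum_iq_{t,j}(i)L_{ij}(t-1)\le aT+\frac{\ln N}{\zeta}\le(a+\zeta)T.$$
Combining the two displays, $n\sum_iq_{t,j}(i)\mu_{ij}\le\bar aT$.

So an inlier round preceded by $n$ inliers has $\psi_{J_t}(y_t)=1$ with conditional probability at most $\min\{1,\bar aT/n\}$. For $\bar a\le1$, these bounds sum over $n=0,\dots,T-1$ to at most $1+\bar aT(1+\ln(1/\bar a))$. Apply (F2) once more and add the outlier rounds. With probability $1-o(1)$,
$$|B|/T\le\epsilon+\bar a\big(1+\ln(1/\bar a)\big)+2\zeta.$$
Letting $T\to\infty$ and then $\kappa\to0$ gives the bound $\epsilon(2+\ln(1/\epsilon))$.

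**Inserted outliers, lower bound.** Put $\Lambda=\ln(1/\epsilon)>\ln2$. If $\Lambda\le1$ the claimed bound is negative, so assume $g:=1/\Lambda<1$. Since $\epsilon\Lambda^2\le4/e^2<1$, there is a largest integer $K\ge1$ with $(1-g)^{K-1}\ge\epsilon/g^2$. Take $N=K$, and for $j=1,\dots,K$ set
$$\tau_j=(1-g)^{K-j},\qquad r_j=(1-g)\epsilon/\tau_j.$$
The $r_j$ decrease geometrically, and $r_1\le g^2$. In the base stream the $X_t$ are i.i.d. uniform on $[0,1]$, and model $i$ breaks down exactly when $X_t<r_i$.

In $\Sigma_j$, an inlier has $X_t$ uniform on $[r_j,1]$. In each round of the first $j$ phases, with probability $r_j$, the adversary inserts an outlier with $X_t$ uniform on $[0,r_j)$, provided its budget allows. It inserts nothing later.

The expected number of attempted insertions is at most $(1-g)\epsilon T$, so the budget blocks an insertion with probability $o(1)$. Outside that event the first $j$ phases can be coupled to equal those of the base stream. Model $j$ breaks down only on outliers. Thus Lemma 10 applies.

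We have $\sum_jr_j\le r_1/g\le g$ and $r_j(\tau_j-\tau_{j-1})\ge(1-g)g\epsilon$. The maximality of $K$ and the inequality $\ln\frac1{1-g}\le\frac g{1-g}$ give $Kg\ge(1-g)\ln(g^2/\epsilon)$. Therefore
$$\epsilon'\ge\frac{(1-g)^2}{1+g}\,\epsilon\,(\Lambda-2\ln\Lambda)\ge(1-3g)\,\epsilon\,(\Lambda-2\ln\Lambda)\ge\epsilon\,(\Lambda-2\ln\Lambda-3).\qquad∎$$

## References

Bergemann, D. and Schlag, K. Pricing without priors. *Journal of the European Economic Association*, 2008.

Blackwell, D. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

Carrasco, V., Farinha Luz, V., Kos, N., Messner, M., Monteiro, P., and Moreira, H. Optimal selling mechanisms under moment conditions. *Journal of Economic Theory*, 2018.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Chen, C., Shen, J., Deng, Z., and Lei, L. Adversarially robust control of conditional value-at-risk via Rockafellar-Uryasev conformal inference. arXiv:2606.00320, 2026.

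Duchi, J. and Namkoong, H. Learning models with uniform performance via distributionally robust optimization. arXiv:1810.08750, 2018.

Even-Dar, E., Kearns, M., and Wortman, J. Risk-sensitive online learning. *ALT*, 2006.

Freund, Y. and Schapire, R. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.

Hashimoto, T., Srivastava, M., Namkoong, H., and Liang, P. Fairness without demographics in repeated loss minimization. *ICML*, 2018.

Helmbold, D., Littlestone, N., and Long, P. Apple tasting. *Information and Computation*, 2000.

Li, S., Diakonikolas, I., and Diakonikolas, J. Distributionally robust optimization with adversarial data contamination. arXiv:2507.10718, 2025.

Littlestone, N. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.

Mannor, S., Tsitsiklis, J., and Yu, J. Y. Online learning with sample path constraints. *Journal of Machine Learning Research*, 2009.

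Nietert, S., Goldfeld, Z., and Shafiee, S. Outlier-robust Wasserstein DRO. arXiv:2311.05573, 2023.

Srinivas, V. Online conformal prediction with efficiency guarantees. arXiv:2507.02496, 2025.

van Erven, T., Sachs, S., Koolen, W., and Kotłowski, W. Robust online convex optimization in the presence of outliers. arXiv:2107.01881, 2021.

Zhai, R., Dan, C., Kolter, J. Z., and Ravikumar, P. DORO: Distributional and outlier robust optimization. *ICML*, 2021. arXiv:2106.06142.
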